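# Competitive Classification and Closeness Testing, One Distribution at a Time

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many samples a classifier or closeness test needs in order to match a symmetric algorithm that knows both distributions $P,Q$ and uses $n$ samples. Acharya et al. (2012) placed the worst case between $\tilde\Omega(n^{7/6})$ and $\tilde{\mathcal O}(n^{3/2})$. We give bounds for each $P$ separately, in terms of an explicit quantity $d_n(P)$ that counts the probability levels of $P$ that $n$ samples can tell apart.

One parameter-free closeness test, and one classifier, succeed with $\mathcal O\big(n\sqrt{d_{Cn}(P)}+n\log k_n(P)\big)$ samples, where $k_n(P)\le n$ is the effective support size. Conversely, for every $P$ with $d_{cn}(P)$ above a constant, $\Omega\big(n\sqrt{d_{cn}(P)}\big)$ samples are necessary even for algorithms that know $P$. In particular, the optimal number of samples has order $n^{1+1/(2a+4)}$ for a power law with exponent $a>1$, order $n\sqrt{\log n}$ for a geometric distribution, and order $n\sqrt{\min(k,n^{1/3})}$ for the worst distribution on $k$ symbols.

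**Keywords:** Classification, closeness testing, competitiveness, instance optimality

## 1. Background

In *closeness testing* we decide whether two i.i.d. sequences have a common source. In *classification* we decide which of two training sequences shares its source with a test sequence. Gutman (1989) studied classification over a fixed alphabet. For large alphabets, Batu et al. (2000), Chan et al. (2014), and Gerber and Polyanskiy (2022) bounded the sample complexities of these problems in terms of the alphabet size and a promised $\ell_1$ distance. Bounds that adapt to the shape of the distribution were obtained by Valiant and Valiant (2017) for identity testing, and by Diakonikolas and Kane (2016) and Lam-Weil et al. (2019) for closeness testing. These still measure the difficulty of a pair by its $\ell_1$ distance.

The competitive approach of Acharya et al. (2011) uses no distance. It compares an algorithm with the best *symmetric* algorithm designed for the pair at hand, that is, the best one that ignores the names of the symbols. Suppose that this benchmark uses $n$ samples. Acharya et al. (2012) showed that $\mathcal O(n^{3/2}\log n)$ samples always suffice to match it. They also constructed one distribution for each $n$ near which $\Omega(n^{7/6}/\log n)$ samples are necessary.

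At the other extreme, Blanc et al. (2025) showed that testing against a known uniform distribution costs only a polylogarithmic factor over the corresponding benchmark. They noted that the lower bound above rules out such a guarantee for arbitrary reference distributions. These results leave open what the overhead is at any other given distribution, and which feature of the distribution causes it. Neither the support size nor the magnitude of the probabilities is the answer.

**Example 1** *Let $k=\lfloor n^{1/3}\rfloor$. Let $P_1$ be uniform on $\{1,\ldots,k\}$, and let $P_2(i)$ be proportional to $k+i$. The two agree on every symbol within a factor of two. Our results show that matching the benchmark for all $Q$ takes $\mathcal O(n\log n)$ samples at $P_1$ and $\Theta(n^{7/6})$ samples at $P_2$.*

Under $P_2$, the multiplicity of a symbol nearly reveals its name, so the benchmark can use its knowledge of where $Q$ differs from $P_2$. Under $P_1$ it cannot. We show that the overhead is in general governed by the square root of the number of groups of symbols that multiplicities can identify.

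Several ingredients have precedents. Our formula for the number of groups is the order-zero diversity of Leinster and Cobbold (2012), with a Gaussian similarity between square roots of probabilities. Hao and Orlitsky (2020) used the related profile entropy to obtain distribution-dependent bounds in competitive *estimation*. Han and Niles-Weed (2024) compare permutation mixtures with product measures, a question close in spirit to our Lemmas 6 and 7. Unbiased estimation of moments within cells follows Han et al. (2018). The lower bound uses random signs and the second-moment method, as in Ingster and Suslina (2003), Paninski (2008), and Acharya et al. (2012).

## 2. Definitions

Let $P=(p_i)$ and $Q=(q_i)$ be distributions on a countable alphabet, and write
$$\delta_i=q_i-p_i,\qquad r_i=p_i+q_i .$$
Algorithms may be randomized. An algorithm is *symmetric* if its output distribution is unchanged when one permutation of the alphabet is applied to all its inputs.

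A closeness test $T$ receives two sequences of length $N$. Its error $\mathcal E^T_{P,Q}(N)$ is the larger of its probability of answering `same` on $(P,Q)$ and the supremum over $R$ of its probability of answering `diff` on $(R,R)$.

A classifier $S$ receives $\overline X\sim P$, $\overline Y\sim Q$, and $\overline Z$, each of length $N$. It should answer `x` if $\overline Z\sim P$ and `y` if $\overline Z\sim Q$. Its error $\mathcal E^S_{P,Q}(N)$ is the larger of the two error probabilities.

Following Acharya et al. (2012), let $N^t_{P,Q}$ and $N^s_{P,Q}$ be the smallest lengths at which some symmetric closeness test, respectively classifier, has error at most $1/10$. Applying a closeness test to $(\overline X,\overline Z)$ shows that $N^s_{P,Q}\le N^t_{P,Q}$.

The *competitive sample complexity at $P$* is
$$M^t_P(n)=\min\big\{N:\ \text{some } T \text{ has } \mathcal E^T_{P,Q}(N)\le 1/10\text{ for all } Q \text{ with } N^t_{P,Q}\le n\big\}.$$
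Here $T$ may depend on $P$ and $n$, and it need not be symmetric. Define $M^s_P(n)$ in the same way for classifiers, using $N^s_{P,Q}$.

For real $n\ge 1$, the *dimension* and the *effective support size* of $P$ are
$$d_n(P)=\sum_{i}\frac{p_i}{\sum_j p_j\,e^{-n(\sqrt{p_i}-\sqrt{p_j})^2}},\qquad k_n(P)=\sum_i\min(1,np_i).$$
We use the same formula for $d_n$ when $0<n<1$. Both quantities are nondecreasing in $n$ and at least $1$. The symbols that share a value of $\lfloor\sqrt{np_i}\rfloor$ contribute at most $e$ to $d_n(P)$. If there are $D$ distinct positive values, then $n\ge D^3/3$. Hence
$$d_n(P)\le e\cdot\big|\{\lfloor\sqrt{np_i}\rfloor: p_i>0\}\big|\le e\big(1+(3n)^{1/3}\big).\tag{1}$$

Logarithms are natural. The letters $c,C$ denote positive absolute constants that may change between occurrences.

## 3. Results

In Section 5 we construct a symmetric closeness test and classifier that are given neither the distributions nor $n$. Theorem 9 shows that both have error at most $1/10$ whenever $N^s_{P,Q}\le n$, and so whenever $N^t_{P,Q}\le n$, provided
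$$N\ge Cn\Big(\sqrt{d_{Cn}(P)}+\log k_n(P)\Big).$$
By (1), this improves the $\mathcal O(n^{3/2}\log n)$ bound of Acharya et al. (2012) for every $P$.

In Section 6 we prove a lower bound at each distribution. Theorem 12 shows that whenever $d_{cn}(P)\ge C$,
$$M^t_P(n),\ M^s_P(n)\ \ge\ cn\sqrt{d_{cn}(P)}.$$

Thus, once the dimension exceeds $C+\log^2k_n(P)$, the bounds match up to constant factors in $n$ and $N$. In this range, knowing $P$ exactly, including its labels, gives no further advantage. Corollary 13 derives the following orders for both problems. The same two algorithms attain all of them.

| Distribution $P$ | $M^t_P(n)$ and $M^s_P(n)$ |
|---|---|
| Poisson | $\Theta\big(n\sqrt{\log n/\log\log n}\big)$ |
| Geometric | $\Theta\big(n\sqrt{\log n}\big)$ |
| Power law $p_i\propto i^{-a}$, $a>1$ | $\Theta\big(n^{1+1/(2a+4)}\big)$ |
| Any fixed distribution | $o(n^{7/6})$ |
| Worst distribution on $k\ge C$ symbols | $\Theta\big(n\sqrt{\min(k,n^{1/3})}\big)$ |

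When the dimension is much smaller than $\log^2k_n(P)$, as for a uniform distribution, the upper bound is $\mathcal O(n\log k_n(P))$. We do not determine the exact order in that range.

## 4. Preliminaries

### Poisson sampling

A *$u$-block* from $P$ consists of $\mathrm{Poi}(u)$ fresh samples. Its multiplicities are independent $\mathrm{Poi}(up_i)$ variables. To *thin* a block by $\theta$ is to keep each sample independently with probability $\theta$. The next three statements are proved in Appendix A.

**Fact 1** *If $X\sim\mathrm{Poi}(\lambda)$, then $\Pr(|\sqrt X-\sqrt\lambda|\ge z)\le 2e^{-z^2/2}$. For $z\ge2$, this probability is also at most $2\min(1,\lambda)e^{-(z-1)^2/2}$.*

Define the Charlier polynomials by $\sum_{\ell}K_\ell(x;\lambda)y^\ell/\ell!=(1+y)^xe^{-\lambda y}$. For a function $\Psi$ of multiplicities, let $\nabla_i\Psi$ be the change caused by adding one occurrence of $i$.

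**Fact 2**

*(a) If $X\sim\mathrm{Poi}(\lambda')$, then $\mathbb EK_\ell(X;\lambda)=(\lambda'-\lambda)^\ell$ and $\mathbb EK_\ell(X;\lambda)^2\le((\lambda'-\lambda)^2+\ell\lambda')^\ell$.*

*(b) Let $\psi$ be a $[0,1]$-valued function of multiplicities, and let $\Psi(z)$ be the expectation of $\psi$ after thinning $z$ by $1/2$. If $Z$ is a $u$-block from $R$, then $\sum_i uR(i)\,\mathbb E(\nabla_i\Psi(Z))^2\le1/2$.*

### Linear tests

Let $X_i,Y_i$ be the multiplicities in $u$-blocks from $P,Q$. Let the weights $\phi_i$ be uniformly bounded random variables, independent of each other and of the blocks. The *linear test* with threshold $t$ rejects if $L^2>tD$, where
$$L=\sum_i\phi_i(Y_i-X_i),\qquad D=\sum_i\phi_i^2(X_i+Y_i).$$

**Lemma 3** *If $P=Q$, the linear test rejects with probability at most $1/t$. In general, it fails to reject with probability at most*
$$\frac{4(t+1)}{u\gamma}+\frac{4\tau}{\gamma},\qquad\text{where}\quad \gamma=\frac{(\sum_i\delta_i\mathbb E\phi_i)^2}{\sum_ir_i\mathbb E\phi_i^2},\quad \tau=\sup_{i:\,r_i\mathbb E\phi_i^2>0}\frac{\delta_i^2}{r_i}.$$

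### Properties of symmetric classifiers

Let $\xi=(\xi_i)$ be an array of pairs of multiplicities. A *score* is a uniformly bounded family of functions $s_i(\xi)$ such that $s_i(\xi)=s_j(\xi')$ whenever $\xi'$ is $\xi$ with entries $i$ and $j$ exchanged. The following lemma is all that the upper bound uses about the benchmark.

**Lemma 4** *Suppose $N^s_{P,Q}\le m$. Let $\xi$ record the multiplicities in a $60m$-block from each of $P$ and $Q$. Then there is a score with*
$$\sum_i\delta_i\mathbb Es_i\ge1,\qquad \sum_ir_i\mathbb Es_i^2\le800m.\tag{2}$$

**Proof** Take a symmetric classifier with error at most $1/10$ at length $m$. Given three arrays of multiplicities, order each sample at random and run the classifier on the first $m$ elements of each. Let $\psi$ be the probability that it answers `y`, and set $\psi=0$ if a sample is too short. Let $\Psi$ be the expectation of $\psi$ after thinning the third array by $1/2$.

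Let $X,Y$ be $20m$-blocks from $P,Q$, and let $Z$ be a $40m$-block from $R_t=(1-t)P+tQ$. Put $F(t)=\mathbb E\Psi(X,Y,Z)$. A $20m$-block has fewer than $m$ elements with probability at most $e^{-9}$, so $F(1)-F(0)\ge1/2$. Differentiating the Poisson probabilities gives
$$F'(t)=40m\sum_i\delta_i\mathbb E\nabla_i\Psi,$$
where $\nabla_i$ acts on $Z$.

Since $\int_0^1(t(1-t))^{-1/2}dt=\pi$, some $t\in(0,1)$ has $2\pi\sqrt{t(1-t)}\,F'(t)\ge1$. For this $t$, let
$$\tilde s_i=2\pi\sqrt{t(1-t)}\cdot40m\,\nabla_i\Psi.$$
These variables satisfy the first inequality of (2). Since $t(1-t)r_i\le R_t(i)$, Fact 2(b), applied given $X$ and $Y$, yields $\sum_ir_i\mathbb E\tilde s_i^2\le80\pi^2m<800m$.

Finally, $(X,Y,Z)$ can be generated from $\xi$ by randomly assigning each sample to one of the three blocks or discarding it. The assignment probabilities do not depend on the symbol. Hence $s_i=\mathbb E[\tilde s_i\mid\xi]$ is a score, and Jensen's inequality gives (2). ■

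## 5. Algorithms for closeness testing and classification

The test sorts symbols into cells by their estimated probability, and selects the largest benchmark size $m$ that it can afford to match. It then checks three conditions. The first looks for one symbol with a large discrepancy. The second examines the cell of low-probability symbols. The third examines all other cells, giving less weight to a cell that lies near a much more populous one.

---

**Algorithm 1** Closeness test $T(\overline x,\overline y)$

**Constants:** $\eta,c_1,C_1$, absolute and fixed in this order in the proofs.
**Input:** Two sequences of length $N$.
**Output:** `same` or `diff`.

All blocks are disjoint. If either sequence runs out, return `same`.

1. Set $u=N/1200$. Take a $u$-block from each sequence, and let $\hat p_i,\hat q_i$ be the multiplicities divided by $u$. Set $\hat k=3+|\{i:\hat p_i>0\}|$.

2. For each power of two $m$ with $1\le m\le u$, set $\alpha=60m$ and $A_h=\{i:\lfloor\sqrt{\alpha\hat p_i}/\eta\rfloor=h\}$. With $h$ ranging over the nonempty cells with $h\ge1$, set
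$$b_h=\max_{h/2\le g\le2h}|A_g|e^{-(g-h)^2},\qquad \hat d=\sum_{h}\frac{|A_h|}{b_h}.$$
Call $m$ *admissible* if $C_1m(\sqrt{\hat d}+\log\hat k)\le u$. Continue with the largest admissible $m$. If there is none, return `same`.

3. **C1** holds if $|\sqrt{\alpha\hat p_i}-\sqrt{\alpha\hat q_i}|>\eta/4$ for some $i$.

4. Take a $32\alpha$-block from each sequence, and let $W_i$ be the pair of multiplicities of $i$. For each pair $w$ of nonnegative integers, write $|w|=w_1+w_2$ and set
$$\phi_i^w=\mathbf 1\{i\in A_0\}\Pr(\text{thinning } W_i \text{ by } 1/32 \text{ gives } w\mid W_i).$$
Take another $u$-block from each sequence. **C2** holds if, for some $w$, the linear test with weights $\phi^w$ and threshold $200\cdot4^{|w|}$ rejects.

5. **C3** holds if the statistic $\hat G$ of Equation (7) is at least $c_1/2$.

6. Return `diff` if C1, C2, or C3 holds, and `same` otherwise.

---

**Algorithm 2** Classifier $S(\overline x,\overline y,\overline z)$

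Return `x` if $T(\overline x,\overline z)=$ `same`, and `y` otherwise.

---

We analyze the algorithm on infinite sequences and account for running out in Theorem 9. The first lemma, proved in Appendix B.1, says that the cells are accurate and that the selected $m$ is large enough.

**Lemma 5** *Let $u\ge1$, fix $\eta\le 1/2$, and let $C_1$ be large enough. With probability at least $0.98$, the estimate $\hat p$ has both properties below.*

*(a) For every admissible $m$ and every $i$, $|\sqrt{\alpha\hat p_i}-\sqrt{\alpha p_i}|\le\eta/8$.*

*(b) There is an admissible $m\ge n$ whenever*
$$N\ge C_2n\big(\sqrt{d_{C_2n}(P)}+\log k_n(P)\big),\tag{3}$$
*where $C_2$ depends only on $\eta$ and $C_1$.*

*If $P=Q$, then outside a further event of probability $0.01$, the inequality in (a) also holds for $\hat q$.*

Condition on such a $\hat p$, so that $m$ and the cells are fixed. Write $\lambda_i=\alpha p_i$ and $\lambda_i'=\alpha q_i$. Let $\mu_i=\mathrm{Poi}(\lambda_i)\otimes\mathrm{Poi}(\lambda_i')$, which is the law of $\xi_i$ in Lemma 4. In Lemmas 6–8 we assume
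$$|\sqrt{\lambda_i}-\sqrt{\lambda_i'}|\le\eta/2\quad\text{for all } i.\tag{4}$$
Together with Lemma 5(a), this gives
$$\begin{aligned}&\lambda_i+\lambda_i'\le8\eta^2&&\text{for } i\in A_0,\\ &\sqrt{\lambda_i},\sqrt{\lambda_i'}\in[h\eta/3,\,3h\eta]\cap[(h-2)\eta,\,(h+2)\eta]&&\text{for } i\in A_h,\ h\ge1.\end{aligned}\tag{5}$$
In these three lemmas, $\eta$ is sufficiently small, and the constants $c,C$ depend on neither $\eta$ nor $C_1$.

We first treat a score that draws its advantage from the low-probability symbols.

**Lemma 6** *Suppose that a score satisfies (2) and $\sum_{i\in A_0}\delta_i\mathbb Es_i\ge1/2$. Then C2 fails with probability at most $C(\eta^2+1/C_1)$.*

**Proof** All symbols below belong to $A_0$. Put
$$\bar\delta(w)=\sum_i\delta_i\mu_i(w),\qquad\bar r(w)=\sum_ir_i\mu_i(w).$$
Fix $w$ with $\bar r(w)>0$, and let $\pi_i=r_i\mu_i(w)/\bar r(w)$. For distinct $i,j$ in the support of $\pi$, define
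$$a_i=\mathbb E[s_i\mid\xi_i=w],\qquad a_{ij}=\mathbb E[s_i\mid\xi_i=w,\ \xi_j=(0,0)],\qquad\sigma_i^2=\mathbb E[s_i^2\mid\xi_i=w].$$
The symmetry of the score gives $a_{ij}=a_{ji}$.

Given $\xi_i=w$, the projections of $s_i-a_i$ on the independent variables $\xi_j$ are orthogonal. Also $\mu_j(0,0)\ge1/2$ by (5). Hence $\sum_{j\ne i}(a_{ij}-a_i)^2\le2\sigma_i^2$.

Let $\bar a=\sum_i\pi_ia_i$ and $\sigma(w)^2=\sum_i\pi_i\sigma_i^2$. Then $|\bar a|\le\sigma(w)$, and
$$\sum_i\pi_i|a_i-\bar a|\le\sum_{i\ne j}\pi_i\pi_j|a_i-a_j|\le2\sum_{i\ne j}\pi_i\pi_j|a_i-a_{ij}|\le3\|\pi\|_2\,\sigma(w).$$
Since $|\delta_i|\le r_i$, it follows that
$$\sum_i\delta_i\mu_i(w)a_i\le\big(|\bar\delta(w)|+3\bar r(w)\|\pi\|_2\big)\sigma(w).$$

We now sum over $w$. By (2), $\sum_w\bar r(w)\sigma(w)^2\le800m$. By (5),
$$\bar r(w)\|\pi\|_2^2\le\sup_ir_i\mu_i(w)\le\frac{8\eta^2}{\alpha\,w_1!\,w_2!},$$
and the right side sums to at most $\eta^2/m$. The Cauchy–Schwarz inequality yields
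$$\frac12\le\sqrt{800m}\left(\Big(\sum_w\frac{\bar\delta(w)^2}{\bar r(w)}\Big)^{1/2}+\frac{3\eta}{\sqrt m}\right).$$
For $\eta\le1/340$, the sum on the right is therefore at least $c/m$. Since $\sum_w4^{-|w|}<2$, some $w$ satisfies $\bar\delta(w)^2/\bar r(w)\ge c\,4^{-|w|}/m$.

For this $w$ we have $\mathbb E\phi_i^w=\mu_i(w)$. Moreover, $\mathbb E(\phi_i^w)^2$ is the probability that two independent thinnings of $W_i$ both equal $w$. Given that the first does, the total of the second is a $\mathrm{Bin}(|w|,1/32)$ variable plus an independent Poisson variable of mean at most $8\eta^2$. Markov's inequality, applied to $32$ raised to this total, gives
$$\mathbb E(\phi_i^w)^2\le\mu_i(w)\,32^{-|w|}\,2^{|w|}e^{248\eta^2}\le2\cdot16^{-|w|}\mu_i(w).$$
Thus Lemma 3 applies with $\gamma\ge c\,4^{|w|}/m$, $\tau\le8\eta^2/\alpha$, and $t=200\cdot4^{|w|}$. The failure probability is at most $C(m/u+\eta^2)$, and $m/u\le1/C_1$. ■

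We turn to the other cells. For $i\in A_h$ with $h\ge1$, define local coordinates
$$v_i=\frac{\lambda_i-h^2\eta^2}{h\eta},\qquad v_i'=\frac{\lambda_i'-h^2\eta^2}{h\eta},\qquad\chi_i=v_i'-v_i=\frac{\alpha\delta_i}{h\eta}.$$
By (5), $|v_i|,|v_i'|\le8\eta\le1/4$. Let $J=\lceil\log\hat k\rceil$, and set
$$U_h=\sum_{\ell=0}^J\Big(\sum_{i\in A_h}\chi_iv_i^\ell\Big)^2,\qquad V_h=\sum_{i\in A_h}\chi_i^2,\qquad G=\sum_{h\ge1}\Big(\frac{U_h}{b_h}+\frac{V_h}{\sqrt{b_h}}\Big).\tag{6}$$
Sums over cells omit the empty ones.

**Lemma 7** *There is an absolute constant $c_1>0$ such that, if a score satisfies (2) and $\sum_{i\notin A_0}\delta_i\mathbb Es_i\ge1/2$, then $G\ge c_1$.*

**Proof** We show that on each cell, $\mathbb Es_i$ is close to one analytic function of $(v_i,v_i')$. The function is built from a reference symbol, which may lie in a more populous cell nearby.

Fix a nonempty $A_h$ with $h\ge1$. Let $g=g(h)$ attain the maximum defining $b_h$, and put $\Sigma_g=\sum_{i\in A_g}r_i\mathbb Es_i^2$. Choose $j\in A_g$ to minimize $\sigma^2=\mathbb Es_j^2$. By (5) and $g\ge h/2$,
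$$\sigma^2\le\frac{C\alpha\Sigma_g}{h^2\eta^2|A_g|}=\frac{C\alpha\Sigma_g}{h^2\eta^2b_h}\,e^{-(g-h)^2}.$$

For complex $\zeta$, let $L_{\zeta,\lambda}(x)=e^{\lambda-\zeta}(\zeta/\lambda)^x$. If $X\sim\mathrm{Poi}(\lambda)$, then $\mathbb E|L_{\zeta,\lambda}(X)|^2=e^{|\zeta-\lambda|^2/\lambda}$. Define the entire function
$$H(v,v')=\mathbb E\Big[s_j\,L_{h^2\eta^2+h\eta v,\ \lambda_j}(\xi_{j,1})\,L_{h^2\eta^2+h\eta v',\ \lambda_j'}(\xi_{j,2})\Big].$$
By (5) and Cauchy–Schwarz, $|H|\le\sigma\exp(C+C\eta^2(g-h)^2)$ for complex $|v|,|v'|\le2$.

For $i\in A_h\setminus\{j\}$, exchanging the entries $i$ and $j$ gives
$$\mathbb Es_i=\mathbb E\Big[s_j\,\frac{\mu_i(\xi_j)}{\mu_j(\xi_j)}\,\frac{\mu_j(\xi_i)}{\mu_i(\xi_i)}\Big]=H(v_i,v_i')+\mathbb E[s_j\Gamma_i],$$
where
$$\Gamma_i=\frac{\mu_i(\xi_j)}{\mu_j(\xi_j)}\Big(\frac{\mu_j(\xi_i)}{\mu_i(\xi_i)}-1\Big).$$
If $j\in A_h$, then $\mathbb Es_j=H(v_j,v_j')$ exactly.

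Given $\xi_j$, the $\Gamma_i$ are independent and have mean zero, so they are orthogonal. By (5), $\mathbb E\Gamma_i^2\le\exp(C\eta^2(1+(g-h)^2))$. Put $B=C\sigma e^{(g-h)^2/4}$. For small $\eta$, the bound on $H$ and Bessel's inequality give
$$\sup_{|v|,|v'|\le2}|H(v,v')|\le B,\qquad\sum_{i\in A_h}\big(\mathbb Es_i-H(v_i,v_i')\big)^2\le B^2.$$

We estimate $\sum_{i\in A_h}\chi_i\mathbb Es_i$ in three steps.

- Replacing $\mathbb Es_i$ by $H(v_i,v_i')$ changes the sum by at most $B\sqrt{V_h}$.
- Cauchy's estimate bounds $|\partial H/\partial v'|$ by $B$ for $|v|,|v'|\le1$. Replacing $H(v_i,v_i')$ by $H(v_i,v_i)$ therefore changes the sum by at most $BV_h$.
- The $\ell$th Taylor coefficient of $H(v,v)$ is at most $B2^{-\ell}$ in modulus. Degrees up to $J$ contribute at most $2B\sqrt{U_h}$. Higher degrees contribute at most $B8^{-J}\sqrt{|A_h|V_h}\le B\sqrt{V_h}$, because $|A_h|\le\hat k$.

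Multiplying by $h\eta/\alpha$ and substituting the bound on $\sigma$, we obtain
$$\Big|\sum_{i\in A_h}\delta_i\mathbb Es_i\Big|\le C\sqrt{\frac{\Sigma_g}{\alpha}}\;e^{-(g-h)^2/4}\sqrt{\frac{U_h+V_h+V_h^2}{b_h}}.$$
By (2), $\sum_h\Sigma_{g(h)}e^{-(g(h)-h)^2/2}\le C\sum_g\Sigma_g\le C\alpha$. Sum over $h$ and use Cauchy–Schwarz and $b_h\ge1$. This gives
$$\frac14\le C\sum_h\frac{U_h+V_h+V_h^2}{b_h}\le C(G+G^2).\qquad■$$

To estimate $G$, take two $u$-blocks from the first sequence and one from the second, with multiplicities $X_i,\tilde X_i,Y_i$. For $i\in A_h$ with $h\ge1$, let
$$\hat\chi_i=\frac{\alpha(Y_i-X_i)}{uh\eta},\qquad\hat v_{i\ell}=\Big(\frac{\alpha}{uh\eta}\Big)^\ell K_\ell\Big(\tilde X_i;\frac{uh^2\eta^2}{\alpha}\Big).$$
Form independent copies $\hat\chi_i^*,\hat v_{i\ell}^*$ from three more blocks, and define
$$\hat G=\sum_{h\ge1}\frac1{b_h}\sum_{\ell=0}^J\Big(\sum_{i\in A_h}\hat\chi_i\hat v_{i\ell}\Big)\Big(\sum_{i\in A_h}\hat\chi_i^*\hat v_{i\ell}^*\Big)+\sum_{h\ge1}\frac1{\sqrt{b_h}}\sum_{i\in A_h}\hat\chi_i\hat\chi_i^*.\tag{7}$$

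**Lemma 8** *If $C_1$ is large enough, then $\mathbb E\hat G=G$ and $\operatorname{Var}\hat G\le C(1+G)/C_1$.*

**Proof** See Appendix B.2. ■

**Theorem 9** *There is an absolute constant $C$ such that Algorithms 1 and 2 have the following property. For all $P,Q,n$ with $N^s_{P,Q}\le n$ or $N^t_{P,Q}\le n$, and all*
$$N\ge Cn\Big(\sqrt{d_{Cn}(P)}+\log k_n(P)\Big),$$
*we have $\mathcal E^T_{P,Q}(N)\le1/10$ and $\mathcal E^S_{P,Q}(N)\le1/10$.*

**Proof** Choose $\eta$ small, take $c_1$ from Lemma 7, and then choose $C_1$ large. Let $C=\max(C_2,1200)$. Since $32\alpha\le u$, the blocks have total expected length at most $12u$. By Markov's inequality, a sequence runs out with probability at most $0.01$.

*Both sequences come from some $R$.* Apply Lemma 5 to $R$. Outside an event of probability $0.03$, either no $m$ is admissible and the answer is `same`, or both estimates satisfy Lemma 5(a) and C1 fails. By Lemma 3, C2 holds with probability at most $\sum_w4^{-|w|}/200<0.01$. Since $G=0$, Lemma 8 and Chebyshev's inequality show that C3 holds with probability at most $0.01$. The total error is at most $0.06$.

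*The sequences come from $P$ and $Q$.* Condition on $\hat p$ satisfying Lemma 5. The selected $m$ is at least $n$, so $N^s_{P,Q}\le m$.

If (4) fails, fix one symbol $i$ that violates it. By Fact 1, $|\sqrt{\alpha\hat q_i}-\sqrt{\lambda_i'}|\le\eta/8$ except with probability $2e^{-u\eta^2/(128\alpha)}\le0.01$. On that event C1 holds.

If (4) holds, take the score of Lemma 4. It satisfies the hypothesis of Lemma 6 or that of Lemma 7. In the first case C2 fails with probability at most $0.01$. In the second case $G\ge c_1$, and by Lemma 8, C3 fails with probability at most $4\operatorname{Var}(\hat G)/G^2\le0.01$. The total error is at most $0.04$.

The classifier errs only when $T$ errs on $(P,P)$ or on $(P,Q)$, so the same bounds apply to it. ■

A majority vote over independent runs lowers the error to any $\epsilon$, at the usual cost of a factor $\mathcal O(\log(1/\epsilon))$.

## 6. Lower bounds on sample complexity

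Fix any $P$ and $n$. We perturb each probability level of $P$ by a random sign, with an amplitude that reflects how visible the level is among its neighbors.

Let $\beta=n/30000$, $B_h=\{i:\lfloor\sqrt{\beta p_i}\rfloor=h\}$, and $\rho_h=P(B_h)$. For levels of positive mass, define
$$\omega_h=\frac{\rho_h}{\max_g\rho_ge^{-36(g-h)^2}}\in(0,1],\qquad\Delta=\sum_{h\ge1}\omega_h^2.$$

**Lemma 10** *$d_\beta(P)\le C(\Delta+1)$.*

**Proof** Fix $h$ with $\rho_h>0$. Let $g$ maximize $\rho_ge^{-4(g-h)^2}$, and put $x=|g-h|$. For $i\in B_h$ and $j\in B_g$, we have $\beta(\sqrt{p_i}-\sqrt{p_j})^2\le2x^2+2$. So $B_h$ contributes at most $e^{2x^2+2}\rho_h/\rho_g\le e^{2-2x^2}$ to $d_\beta(P)$.

For any level $g'$, with $y=|g'-g|$, the choice of $g$ gives
$$\rho_{g'}/\rho_g\le e^{8xy+4y^2}\le e^{x^2/2+36y^2}.$$
Hence $\omega_g^2\ge e^{-x^2}$, and the contribution of $B_h$ is at most $e^{2-(g-h)^2}\omega_g^2$. Summing over $h$ gives $d_\beta(P)\le C\sum_{g\ge0}\omega_g^2$. ■

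Let $\Lambda$ be a large absolute constant, and assume $\Delta\ge24\Lambda$. Set $\theta_0=0$. For $h\ge1$ with $\rho_h>0$, set
$$\theta_h=\sqrt{\frac{\Lambda\omega_h}{n\Delta\rho_h}}.$$
These levels have $\rho_h\ge1/\beta\ge1/n$, so $\theta_h\le1/2$. For independent uniform signs $\varepsilon_h$, define
$$\tilde q_i=p_i(1+\varepsilon_h\theta_h)\quad(i\in B_h),\qquad\zeta=\sum_h\varepsilon_h\theta_h\rho_h,\qquad Q_\varepsilon=\frac{\tilde q}{1+\zeta}.$$
Then $|\zeta|\le1/2$, and $Q_\varepsilon$ is a distribution with the same support as $P$. The next lemma, proved in Appendix B.3, shows that the benchmark succeeds on a constant fraction of these distributions.

**Lemma 11** *With probability at least $1/24$ over $\varepsilon$, $N^s_{P,Q_\varepsilon}\le N^t_{P,Q_\varepsilon}\le n$.*

**Theorem 12** *There are absolute constants $c,C$ such that, for every $P$ and $n$ with $d_{cn}(P)\ge C$,*
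$$M^t_P(n)\ge cn\sqrt{d_{cn}(P)}\qquad\text{and}\qquad M^s_P(n)\ge cn\sqrt{d_{cn}(P)}.$$

**Proof** By Lemma 10 and the monotonicity of $d_n$, suitable constants ensure that $\Delta\ge24\Lambda$ and $\Delta\ge c\,d_\beta(P)$. Call $\varepsilon$ *good* if the conclusion of Lemma 11 holds. A closeness test yields a classifier. It therefore suffices to show that any classifier $S$ with error at most $1/10$ on all good pairs $(P,Q_\varepsilon)$ needs length $N\ge cn\sqrt\Delta$.

Put $M=n\sqrt\Delta/\Lambda$. Let $\mathbb P_0$ be the law of independent $\mathrm{Poi}(Mp_i)$ variables. Let $\mathbb P_1$ be the mixture over all $\varepsilon$ of the laws of independent $\mathrm{Poi}(M\tilde q_i)$ variables. Then
$$\mathbb E_0\Big(\frac{d\mathbb P_1}{d\mathbb P_0}\Big)^2=\mathbb E_{\varepsilon,\varepsilon'}\exp\Big(M\sum_h\varepsilon_h\varepsilon_h'\theta_h^2\rho_h\Big)=\prod_h\cosh(M\theta_h^2\rho_h)\le\exp\Big(\frac{M^2\Lambda^2}{2n^2\Delta}\Big)<2.$$
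By Cauchy–Schwarz, every randomized test satisfies
$$\mathbb P_1(\text{reject})\le\sqrt{2\,\mathbb P_0(\text{reject})}.\tag{8}$$

Now take length-$N$ sequences $\overline Y,\overline Z$ from an unknown $R$, and generate $\overline X,\overline Z'$ from $P$. The variable
$$\mathbf 1\{S(\overline X,\overline Y,\overline Z)=\mathtt y\}-\mathbf 1\{S(\overline X,\overline Y,\overline Z')=\mathtt y\}$$
has mean $0$ if $R=P$, and mean at least $0.8$ if $R=Q_\varepsilon$ with $\varepsilon$ good. Averaging a constant number of independent copies distinguishes the two cases with error at most $10^{-4}$, using $\mathcal O(N)$ samples from $R$.

The Poisson multiplicities above, put in random order, supply i.i.d. samples from $P$ or $Q_\varepsilon$. Their number is Poisson with mean at least $M/2$. If $N\le cM$ for a small enough $c$, there are enough samples with probability at least $0.999$. Accepting when there are too few gives a test with $\mathbb P_0(\text{reject})\le10^{-4}$ and $\mathbb P_1(\text{reject})\ge0.99/24$. This contradicts (8), so $N>cM$. ■

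**Corollary 13** *The orders in the table of Section 3 hold for all sufficiently large $n$, and Algorithms 1 and 2 attain the upper bounds. In the first four rows $P$ is fixed, and the implied constants may depend on it. In the last row they are absolute.*

**Proof** See Appendix B.4. ■

## Appendix A. General probability bounds

**Proof of Fact 1** The Poisson Chernoff bound says that the tail beyond $x$, on either side of $\lambda$, has probability at most $\exp(-(x-\lambda)^2/(2\max(x,\lambda)))$. The first claim follows because $(x-\lambda)^2/\max(x,\lambda)\ge(\sqrt x-\sqrt\lambda)^2$. It implies the second claim when $\lambda\ge1$.

If $\lambda<1$ and $z\ge2$, the event forces $X\ge1$. Its probability is then at most
$$\mathbb E\big[X\mathbf 1\{|\sqrt X-\sqrt\lambda|\ge z\}\big]=\lambda\Pr(|\sqrt{X+1}-\sqrt\lambda|\ge z)\le2\lambda e^{-(z-1)^2/2}.\qquad■$$

**Proof of Fact 2** For $X\sim\mathrm{Poi}(\lambda')$,
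$$\mathbb E\big[(1+y)^X(1+y')^Xe^{-\lambda(y+y')}\big]=e^{(\lambda'-\lambda)(y+y')+\lambda'yy'}.$$
Comparing coefficients gives the mean in (a), and the second moment
$$\sum_j\binom\ell j^2j!\,\lambda'^j(\lambda'-\lambda)^{2(\ell-j)}.$$
The bound in (a) follows from $\binom\ell jj!\le\ell^j$.

For (b), write $e_\ell^\lambda=K_\ell(\cdot\,;\lambda)/\sqrt{\ell!\lambda^\ell}$. Finite products of these functions form an orthonormal basis for square-integrable functions of independent Poisson variables. This is the Poisson chaos expansion; see Last and Penrose (2017).

The generating function shows that averaging over a thinning by $1/2$ maps $e_\ell^\lambda$ to $2^{-\ell/2}e_\ell^{2\lambda}$. It also shows that $\sqrt{2\lambda}\,\nabla e_\ell^{2\lambda}=\sqrt\ell\,e_{\ell-1}^{2\lambda}$. Expand $\psi$ in the basis with parameters $uR(i)/2$, with coefficients $\hat\psi_{\boldsymbol\ell}$. For finite expansions,
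$$\sum_iuR(i)\,\mathbb E(\nabla_i\Psi)^2=\sum_{\boldsymbol\ell}|\boldsymbol\ell|\,2^{-|\boldsymbol\ell|}\hat\psi_{\boldsymbol\ell}^2\le\tfrac12\mathbb E\psi^2.$$
Every finite array supported on the support of $R$ has positive probability, so $L^2$ convergence implies pointwise convergence. Fatou's lemma then extends the inequality to all bounded $\psi$. ■

**Proof of Lemma 3** If $P=Q$, condition on the weights and on the sums $X_i+Y_i$. Then $L$ has mean zero and variance $D$, and Chebyshev's inequality gives the first claim.

In general, put $a=\sum_i\delta_i\mathbb E\phi_i$ and $b=\sum_ir_i\mathbb E\phi_i^2$. Then $\mathbb EL=ua$, $\mathbb ED=ub$, and
$$\operatorname{Var}L=ub+u^2\sum_i\delta_i^2\operatorname{Var}\phi_i\le(u+u^2\tau)b.$$
Hence $\Pr(|L|\le u|a|/2)\le4(1/u+\tau)/\gamma$ and $\Pr(tD\ge u^2a^2/4)\le4t/(u\gamma)$. Outside these two events the test rejects. ■

## Appendix B. Proofs for Sections 5 and 6

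### B.1. Proof of Lemma 5

Write $k_u=k_u(P)$. The number of distinct symbols in a $u$-block is a sum of independent indicators. Its mean lies in $[k_u/2,k_u]$ and its variance is at most $k_u$. By Markov's and Chebyshev's inequalities,
$$k_u/C\le\hat k\le Ck_u$$
with probability at least $0.99$. When $k_u$ is bounded, the lower bound is automatic because $\hat k\ge3$. By Fact 1 and a union bound, with probability at least $0.99$,
$$\sup_i|\sqrt{u\hat p_i}-\sqrt{up_i}|\le C\sqrt{1+\log k_u}.$$

On these two events, the inequality in (a) holds for every $m$ with $C_1m\log\hat k\le u$, provided $C_1$ is large in terms of $\eta$. This proves (a). If $P=Q$, the same union bound applies to $\hat q$.

For (b), let constants depend on $\eta$, and take the power of two $m\in[n,2n)$. Since $k_u\le(u/n)k_n(P)$ for $u\ge n$,
$$\log\hat k\le C+\log k_n(P)+\log(u/n).$$
For large $C_2$, condition (3) therefore implies $4C_1m\log\hat k\le u$. In particular, the inequality in (a) holds for this $m$.

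Let $n'=4\alpha/\eta^2$. For $i\in A_h$ and $j\in A_g$,
$$n'(\sqrt{p_i}-\sqrt{p_j})^2\ge4(|g-h|-2)_+^2\ge2(g-h)^2-16.$$
Fix $i\in A_h$ with $h\ge\log\hat k$, and consider its denominator in $d_{n'}(P)$.

- The cells with $h/2\le g\le2h$ contribute at most $Cp_i\sum_g|A_g|e^{-2(g-h)^2}\le Cp_ib_h$.
- Every other cell has $|g-h|\ge\max(g,h)/2$. Also $\alpha P(A_g)\le C(1+g^2)\hat k$; for $g=0$ this follows from $\alpha P(A_0)\le k_\alpha(P)\le k_u$. These cells contribute at most
$$\frac{C\hat k}{\alpha}\sum_g(1+g^2)e^{-\max(g,h)^2/2}\le\frac{C\hat ke^{-h}}\alpha\le Cp_i.$$

Thus $i$ contributes at least $c/b_h$ to $d_{n'}(P)$. Each cell with $1\le h<\log\hat k$ contributes at most $1$ to $\hat d$. Therefore $\hat d\le\log\hat k+Cd_{n'}(P)$, and
$$C_1m(\sqrt{\hat d}+\log\hat k)\le u/2+CC_1n\sqrt{d_{n'}(P)}.$$
Since $n'\le480n/\eta^2$, the right side is at most $u$ for large $C_2$. So $m$ is admissible. ■

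### B.2. Proof of Lemma 8

We have $\mathbb E\hat\chi_i=\chi_i$, and Fact 2(a) gives $\mathbb E\hat v_{i\ell}=v_i^\ell$. By independence, $\mathbb E\hat G=G$.

Let $\kappa=18\alpha/u$. Admissibility gives $\kappa J\le C/C_1$ and $\kappa\sqrt{\hat d}\le C/C_1$. By (5) and Fact 2(a), for $\ell\le J$,
$$\operatorname{Var}\hat\chi_i\le\kappa,\qquad\mathbb E\hat v_{i\ell}^2\le(v_i^2+\ell\kappa)^\ell\le4^{-\ell},\qquad\operatorname{Var}\hat v_{i\ell}\le\ell^2\kappa\,4^{1-\ell}.$$
Since $|\chi_i|\le1$, it follows that $\sum_{\ell\le J}\operatorname{Var}(\hat\chi_i\hat v_{i\ell})\le C\kappa$.

Each of the two sums in (7) is the inner product of two independent copies of a random vector. If that vector has mean $\mathbf a$ and covariance $\boldsymbol\Sigma$, then $\|\mathbf a\|^2\le G$, and the inner product has variance
$$\|\boldsymbol\Sigma\|_F^2+2\mathbf a^{\mathsf T}\boldsymbol\Sigma\mathbf a\le\|\boldsymbol\Sigma\|_F^2+2G\|\boldsymbol\Sigma\|_F.$$

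For the first sum, $\boldsymbol\Sigma$ is block diagonal, and the block of $A_h$ has trace at most $C\kappa|A_h|/b_h$. Since $|A_h|\le b_h$, we get $\|\boldsymbol\Sigma\|_F^2\le C\kappa^2\hat d$. For the second sum, $\boldsymbol\Sigma$ is diagonal with entries at most $\kappa/\sqrt{b_h}$, so $\|\boldsymbol\Sigma\|_F^2\le\kappa^2\hat d$. In both cases $\|\boldsymbol\Sigma\|_F\le C/C_1$, and the lemma follows. ■

### B.3. Proof of Lemma 11

Let $u=n/200=150\beta$, let $\nu_i=\mathrm{Poi}(up_i)$, and let $\bar\nu=\sum_ip_i\nu_i$. Define functions on the nonnegative integers by
$$f_h(x)=\frac{\sum_{i\in B_h}p_i\nu_i(x)}{\bar\nu(x)},\qquad f=\sum_h\varepsilon_h\theta_hf_h-\zeta.$$
Norms below are taken in $L^2(\bar\nu)$.

Let $I=\{x:|\sqrt{x/150}-h|\le2\}$. By Fact 1, $\nu_i(I)\ge1/2$ for $i\in B_h$. For $i\in B_g$,
$$\nu_i(I)\le2e^{-75(|g-h|-3)_+^2}\le Ce^{-37(g-h)^2}.$$
Thus $\bar\nu(I)\le C\rho_h/\omega_h$, and Cauchy–Schwarz gives
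$$\|f_h\|^2\ge\frac{(\rho_h/2)^2}{\bar\nu(I)}\ge c\rho_h\omega_h.$$

The variable $\|\sum_h\varepsilon_h\theta_hf_h\|^2$ therefore has mean $\sum_h\theta_h^2\|f_h\|^2\ge c\Lambda/n$. Its second moment is at most three times its squared mean. By the Paley–Zygmund inequality, it is at least half its mean with probability at least $1/12$.

Also $\mathbb E\zeta^2=\sum_h\theta_h^2\rho_h^2\le\Lambda/(n\Delta)\le1/(24n)$. So with probability at least $1/24$,
$$\zeta^2\le\frac1n\qquad\text{and}\qquad\|f\|^2=\Big\|\sum_h\varepsilon_h\theta_hf_h\Big\|^2-\zeta^2\ge\frac{c\Lambda-1}{n}.$$

Fix such an $\varepsilon$. Take a $u$-block from the first sequence, with multiplicities $x_i$. Run the linear test on fresh $u$-blocks with weights $\phi_i=f(x_i)$ and threshold $20$. This test is symmetric, and it rejects any pair $(R,R)$ with probability at most $0.05$.

For the pair $(P,Q_\varepsilon)$, we have $\delta_i=p_i(\varepsilon_h\theta_h-\zeta)/(1+\zeta)$ on $B_h$, and $r_i\le4p_i$. Hence
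$$\sum_i\delta_i\mathbb E\phi_i=\frac{\|f\|^2}{1+\zeta},\qquad\sum_ir_i\mathbb E\phi_i^2\le4\|f\|^2,\qquad\frac{\delta_i^2}{r_i}\le8(\theta_h^2\rho_h+\zeta^2)\le\frac{16}n.$$
Lemma 3 applies with $\gamma\ge(c\Lambda-1)/(9n)$ and $\tau\le16/n$. For large $\Lambda$, the test fails to reject with probability at most $0.05$.

The three blocks need more than $n$ samples with probability at most $3/200$. The total error is below $1/10$, so $N^t_{P,Q_\varepsilon}\le n$. ■

### B.4. Proof of Corollary 13

By Theorems 9 and 12, it suffices to estimate $d_n$ and $k_n$.

*Poisson and geometric distributions.* Let $L_n$ be $\log n/\log\log n$ and $\log n$, respectively. Both $k_n$ and the number of symbols with $p_i\ge n^{-1/2}$ are $\Theta(L_n)$. By (1), $d_n\le e(1+k_n)$.

For all but finitely many $i$, every $j\ne i$ has $|\sqrt{p_i}-\sqrt{p_j}|=\Omega(\sqrt{p_i})$. If also $p_i\ge n^{-1/2}$, the denominator of $i$ in $d_n$ is at most $p_i+e^{-\Omega(\sqrt n)}=\mathcal O(p_i)$. Hence $d_n=\Theta(L_n)$, and $\log k_n=o(\sqrt{d_n})$.

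*Power laws.* Let $i_0=\lceil n^{1/(a+2)}\rceil$. For $i>i_0$ we have $\sqrt{np_i}=\mathcal O(i_0)$, so (1) gives $d_n=\mathcal O(i_0)$.

Now take $i\in[i_0/2,i_0]$. For $j\in[i_0/4,2i_0]$, we have $p_j=\mathcal O(p_i)$ and $n(\sqrt{p_i}-\sqrt{p_j})^2=\Omega((i-j)^2)$. For all other $j$, the exponent is $\Omega(i_0^2)$. The denominator of $i$ is thus $\mathcal O(p_i)$, and $d_n=\Theta(n^{1/(a+2)})$. The term $\log k_n\le\log n$ is negligible.

*Any fixed distribution.* Given $\epsilon>0$, choose $j$ symbols whose complement has mass at most $\epsilon$. The argument for (1) gives $d_n\le e(j+1+(3\epsilon n)^{1/3})$. Hence $d_n=o(n^{1/3})$, and again $\log k_n\le\log n$.

*Distributions on $k$ symbols.* Each symbol contributes at most $1$ to $d_n$, so (1) gives $d_{Cn}=\mathcal O(\min(k,n^{1/3}))$. Also $\log k_n\le\log\min(k,n)$. This proves the upper bound.

For the lower bound, let $j=\min(k,\lfloor n^{1/3}\rfloor)$, and take $p_i\propto j+i$ for $1\le i\le j$. These probabilities agree within a factor of two, and $n(\sqrt{p_i}-\sqrt{p_{i'}})^2\ge c(i-i')^2$. Hence $d_{cn}=\Omega(j)$. ■
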